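# Reducing Variable Domination to a Fixed Cone: How Many Objectives Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract** Durea, Strugariu and Tammer showed that the two usual types of variable domination structures reduce to each other. One of their reductions transforms only the outcomes, while the other enlarges the decision space. We ask when the latter can also be achieved by transforming the outcomes, independently of the objective map. This amounts to representing the domination relation by one fixed cone after a nonlinear change of objectives. For cones in $\mathbb R^m$ whose bases are given by a strongly convex $C^2$ inequality, an explicit cubic map with $3m+2$ components does this locally, provided that the cones shrink to first order along each of their boundary rays. No local representation exists if they expand to first order along one such ray. For every $m\ge3$, we construct a transitive $C^\infty$ structure that satisfies the shrinking condition everywhere but has no global finite-dimensional representation. On its finite subsets, the required number of objectives can grow linearly with the number of outcomes. For transitive structures with pointed cones in the plane, six objectives suffice on every finite set.

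**Keywords** Variable domination structure · Pareto minimum · Order embedding · Multi-utility representation

**Mathematics Subject Classification** 90C29 · 49J53 · 06A07

## 1 Introduction

In vector optimization with an objective map $F:X\rightrightarrows Y$, the ordering cone may vary in two ways. It may depend on the decision, through a map $K:X\rightrightarrows Y$ (type I, see [4]), or on the outcome, through a map $Q:Y\rightrightarrows Y$ (type II, see [7, 12]). Durea, Strugariu and Tammer [5] showed that each type can be rewritten as the other. Their two devices are of different natures. The passage from type I to type II keeps the decisions and replaces an outcome $y\in F(x)$ by $(x,y)$. The opposite passage replaces the decision space $X$ by $X\times Y$, and so it also changes the neighborhoods that define local solutions.

We ask whether this asymmetry can be removed. Can a structure of type II be reduced to type I by transforming only the outcomes, with one transformation serving all objective maps, and how many objectives does this take? Such a reduction exists exactly when the domination relation becomes the order of a single fixed cone after a change of objectives. Transitivity is an evident necessary condition. We prove three results.

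- **Locally, $3m+2$ objectives suffice** for $C^2$ structures on $\mathbb R^m$ with strongly convex bases, provided that a certain first-order quantity is positive on all boundary rays. If it is negative on one ray, no local reduction exists (Theorem 4.2).
- **Globally, no finite number suffices in general when $m\ge3$**, even for transitive $C^\infty$ structures that satisfy the positivity condition at every point (Theorem 5.3).
- **In the plane, six objectives suffice on every finite set of outcomes**, for all transitive structures with pointed cones (Theorem 6.2). For $m\ge3$, the worst case is linear in the number of outcomes.

The closest earlier results known to us either allow infinitely many objectives or prescribe the cone. A closed preorder on $\mathbb R^m$ is represented by a possibly infinite family of continuous monotone functions (see Evren and Ok [8]). Representations of finite orders by the nonnegative orthant are measured by the Dushnik–Miller dimension [6], and some finite orders cannot be represented by any Lorentz cone [9]. Linear changes of objectives for a fixed polyhedral cone are studied in [11]. In our question both the map and the cone are free, and only the dimension is counted.

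Section 2 collects the notation and two known facts. Section 3 makes the question precise and gives one tool for upper bounds and one for lower bounds. Sections 4, 5 and 6 treat the local, global and planar cases, respectively. The last section lists what remains open.

## 2 Preliminaries

Throughout, $X$ is a normed vector space and $Y=\mathbb R^m$, with $m\ge2$, carries the Euclidean norm $|\cdot|$. A cone is proper if it differs from $\{0\}$ and from the whole space. The positive polar of a cone $C$ is $C^+:=\{\lambda\mid\langle\lambda,d\rangle\ge0,\ \forall d\in C\}$.

A *domination structure* is a map $Q:Y\rightrightarrows Y$ whose values are closed, convex, proper and pointed cones. We write
$$p\preceq q\iff q-p\in Q(p),\qquad p\prec q\iff q-p\in Q(p)\setminus\{0\}.$$
A real function $u$ is *nondecreasing* on $A\subseteq Y$ if $u(p)\le u(q)$ whenever $p,q\in A$ and $p\preceq q$. We recall the solution concepts of [5, Definition 3.2].

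**Definition 2.1** Let $F:X\rightrightarrows Y$, let $\Omega\subseteq X$ be closed, and let $(\bar x,\bar y)\in\operatorname{Gr}F\cap(\Omega\times Y)$.

(I) Let $K:X\rightrightarrows Y$ have closed, convex and proper cones as values. The pair $(\bar x,\bar y)$ is a *local nondominated point of type I* if $\bar y-y\notin K(x)\setminus(-K(x))$ for all $x\in\Omega$ near $\bar x$ and all $y\in F(x)$. When $K$ is constant, it is called a *local Pareto minimum*.

(II) The pair $(\bar x,\bar y)$ is a *local nondominated point of type II* if $y\not\prec\bar y$ for all $x\in\Omega$ near $\bar x$ and all $y\in F(x)$.

We call $Q$ *transitive* if $\preceq$ is transitive on $Y$. The following criterion is well known (see [7]).

**Lemma 2.2** *The structure $Q$ is transitive if and only if $p\preceq q$ implies $Q(q)\subseteq Q(p)$. In this case, $\preceq$ is a partial order.*

*Proof* Suppose that $Q$ is transitive, $p\preceq q$ and $d\in Q(q)$. Then $q+sd-p\in Q(p)$ for all $s>0$. Dividing by $s$ and letting $s\to\infty$ gives $d\in Q(p)$. The converse follows from the convexity of the cones, and antisymmetry follows from their pointedness. □

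Our lower bounds use a theorem of Alon, Frankl and Rödl [1, Corollary 1.2].

**Theorem 2.3** *For every sufficiently large $n$, there are sets $S_1,\dots,S_n\subseteq\{1,\dots,n\}$ with the following property. If $z_1,\dots,z_n$ are points and $H_1,\dots,H_n$ are open half-spaces of $\mathbb R^N$ such that $z_j\in H_i$ exactly when $j\in S_i$, then $N\ge n/32$.*

## 3 Reductions by a Change of Outcomes

The reduction from type I to type II in [5, Remark 3.8] uses the outcome map $(x,y)\mapsto(x,y)$ and the cones $X\times K(x)$. Neither depends on $F$ or $\Omega$. Its counterpart in the other direction is the following notion.

**Definition 3.1** An *outcome reduction* of $Q$ on $A\subseteq Y$ in $\mathbb R^N$ consists of a map $\Psi:X\times A\to\mathbb R^N$ and a map $K:X\rightrightarrows\mathbb R^N$, whose values are closed, convex and proper cones, with the following property. For every $F:X\rightrightarrows Y$ with values contained in $A$, every closed $\Omega\subseteq X$ and every $(\bar x,\bar y)\in\operatorname{Gr}F\cap(\Omega\times Y)$, these two statements are equivalent:

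- $(\bar x,\bar y)$ is a local nondominated point of type II for $F$ with respect to $Q$;
- $(\bar x,\Psi(\bar x,\bar y))$ is a local nondominated point of type I for $x\mapsto\Psi(x,F(x))$ with respect to $K$.

The independence of $F$ matters. For one given single-valued objective $f$, one can simply take $K:=Q\circ f$ (compare [3, Remark 2.3]).

**Definition 3.2** A *Pareto model* of $Q$ on $A$ in $\mathbb R^N$ consists of a map $\Phi:A\to\mathbb R^N$ and a closed, convex and proper cone $C\subseteq\mathbb R^N$ such that
$$p\prec q\iff\Phi(q)-\Phi(p)\in C\setminus(-C),\qquad\forall p,q\in A.\tag{3.1}$$
The least such $N$ is denoted by $\operatorname{pdim}(Q,A)$, with the value $\infty$ if there is none.

We require no regularity of $\Psi$ or $\Phi$, and the new cones need not be pointed. Clearly, $\operatorname{pdim}(Q,A)$ is monotone in $A$.

**Proposition 3.3** *The structure $Q$ has an outcome reduction on $A$ in $\mathbb R^N$ if and only if it has a Pareto model on $A$ in $\mathbb R^N$.*

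*Proof* A Pareto model gives the outcome reduction $\Psi(x,y):=\Phi(y)$, $K(x):=C$. Conversely, let $(\Psi,K)$ be an outcome reduction and fix $x_0\in X$. For $p,q\in A$, apply Definition 3.1 to $F\equiv\{p,q\}$, $\Omega=\{x_0\}$ and $(\bar x,\bar y)=(x_0,q)$. This gives (3.1) for $\Phi:=\Psi(x_0,\cdot)$ and $C:=K(x_0)$. □

The set $C\setminus(-C)$ is convex and closed under addition. Hence a Pareto model can exist only if $\prec$ is transitive on $A$. If $Q$ is transitive and $A$ is finite and nonempty, then
$$\operatorname{pdim}(Q,A)\le\operatorname{card}A.\tag{3.2}$$
Indeed, take the characteristic functions of the sets $\{y\in A\mid a\preceq y\}$, $a\in A$, as components of $\Phi$, and the nonnegative orthant as $C$.

Better models will come from the usual duality of multi-utility theory.

**Lemma 3.4** *Suppose that $A$ contains a pair $p\prec q$, and let $\Phi:A\to\mathbb R^N$ be injective. Assume that:*

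*(i) there are a component $\Phi_i$ and a constant $L$ such that $|\Phi(q)-\Phi(p)|\le L(\Phi_i(q)-\Phi_i(p))$ whenever $p\preceq q$ in $A$;*

*(ii) for all $a,b\in A$ with $a\not\preceq b$, some linear combination $u$ of the components of $\Phi$ is nondecreasing on $A$ and satisfies $u(b)<u(a)$.*

*Then $(\Phi,C)$ is a Pareto model on $A$ for some pointed cone $C$.*

*Proof* Let $C$ be the closed convex cone generated by the vectors $\Phi(q)-\Phi(p)$ with $p\preceq q$. It is nonzero, and it is pointed by (i). If $a\not\preceq b$, the linear functional given by (ii) is nonnegative on $C$ and negative at $\Phi(b)-\Phi(a)$. Thus $p\preceq q$ if and only if $\Phi(q)-\Phi(p)\in C$. Injectivity now gives (3.1). □

We say that $A$ *contains* a partially ordered set $P$ if the restriction of $\preceq$ to some subset of $A$ is isomorphic to $P$.

**Lemma 3.5** *For every sufficiently large $n$, there is a partially ordered set $P_n$ with $3n$ elements such that $\operatorname{pdim}(Q,A)\ge n/32$ whenever $A$ contains $P_n$.*

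*Proof* Take $S_1,\dots,S_n$ from Theorem 2.3. Let $P_n$ consist of elements $a_i,v_i,b_i$, $1\le i\le n$, whose only strict relations are
$$a_i<v_j\iff j\in S_i,\qquad v_j<b_i\iff j\notin S_i,\qquad a_i<b_k\iff S_i\not\subseteq S_k.$$
This is a partial order, and $a_i\not<b_i$ for every $i$.

Identify $P_n$ with its copy in $A$, and let $(\Phi,C)$ be a Pareto model in $\mathbb R^N$. Suppose that, for some $i$, the polytopes
$$\operatorname{conv}\{\Phi(v_j)\mid j\in S_i\}\quad\text{and}\quad\operatorname{conv}\{\Phi(v_j)\mid j\notin S_i\}$$
have a common point $z$. Then $z-\Phi(a_i)$ and $\Phi(b_i)-z$ belong to $C\setminus(-C)$, and so does their sum. This gives $a_i\prec b_i$, a contradiction. The two polytopes are therefore disjoint, so some open half-space contains the first and misses the second. Theorem 2.3 yields $N\ge n/32$. □

## 4 Local Pareto Models

Write the points of $Y$ as $y=(\xi,t)\in\mathbb R^{m-1}\times\mathbb R$. We consider cones described through their bases:
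$$Q(y)=\{s(\theta,1)\mid s\ge0,\ \theta\in\mathbb R^{m-1},\ g(y,\theta)\le0\}.\tag{4.1}$$
Our assumption at a point $\bar y$ is as follows.

**(H)** Formula (4.1) holds on an open neighborhood $V_0$ of $\bar y$, where $g$ is of class $C^2$ on $V_0\times\mathbb R^{m-1}$. There is $c>0$ such that all eigenvalues of $\nabla^2_{\theta\theta}g$ are at least $4c$, and $g(\bar y,\theta_0)<0$ for some $\theta_0$.

The decisive quantity is
$$\kappa(y,\theta):=\langle\nabla_yg(y,\theta),(\theta,1)\rangle.$$
When $g(y,\theta)=0$, the inequality $\kappa(y,\theta)>0$ says that the boundary direction $(\theta,1)$ leaves the cone, at a positive rate, as $y$ moves in that same direction. We refer to
$$\kappa(\bar y,\theta)>0\quad\text{for all }\theta\text{ with }g(\bar y,\theta)=0\tag{4.2}$$
as the *shrinking condition* at $\bar y$. Define $\Phi:\mathbb R^m\to\mathbb R^{3m+2}$ by
$$\Phi(\xi,t):=\big(\xi,\ t\xi,\ t^2\xi,\ t,\ t^2,\ t^3,\ |\xi|^2,\ t|\xi|^2\big),\tag{4.3}$$
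and let $\mathcal V$ be the linear span of its components and the constants. The space $\mathcal V$ is invariant under translations of $Y$.

The main step is to find, for each pair on the boundary of the relation, a nondecreasing function in $\mathcal V$ that takes the same value at both points.

**Lemma 4.1** *Assume (H) and (4.2). Every sufficiently small closed ball $W$ centered at $\bar y$ has the following property. Let $a,b\in W$ satisfy $b-a=\ell(\theta,1)$, with $\ell>0$ and $g(a,\theta)=0$. Then there is $u\in\mathcal V$ such that $u(a)=u(b)$ and*
$$u(q)-u(p)\ge\frac c2\,h\,|\zeta|^2\tag{4.4}$$
*whenever $p,q\in W$ and $q-p=h(\theta+\zeta,1)\in Q(p)$ with $h>0$.*

*Proof* We first fix the constants. Take a closed ball $V\subseteq V_0$ centered at $\bar y$. By strong convexity, the sets $\{\theta\mid g(y,\theta)\le0\}$, $y\in V$, lie in one closed ball $\Theta$. By compactness, after shrinking $V$, there is $\gamma>0$ such that $\kappa(y,\theta)\ge\gamma$ whenever $y\in V$ and $g(y,\theta)=0$. Let $L$ bound the norms of the first and second derivatives of $g$ on $V\times\Theta$. Let $W\subseteq V$ have diameter $\varepsilon$.

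Given $a$ and $b$, introduce affine coordinates $(z,\tau)$ by
$$y=a+\tau(\theta,1)+(z,0),$$
and put $\lambda:=\nabla_\theta g(a,\theta)$, $\mu:=\nabla_\xi g(a,\theta)$ and $\kappa:=\kappa(a,\theta)$. For $p,q$ as in the statement, we have $\tau_q-\tau_p=h$ and $z_q-z_p=h\zeta$. Taylor's formula at $(a,\theta)$ gives
$$0\ge g(p,\theta+\zeta)\ge\kappa\tau_p+\langle\mu,z_p\rangle+\langle\lambda,\zeta\rangle+2c|\zeta|^2-L|p-a||\zeta|-\frac L2|p-a|^2.$$
Moreover,
$$L|p-a||\zeta|\le c|\zeta|^2+\frac{L^2}{4c}|p-a|^2,\qquad|p-a|^2\le2(1+|\theta|^2)\tau_p^2+2|z_p|^2.$$
Hence there is $M>0$, depending only on $c$, $L$ and $\Theta$, such that
$$-\langle\lambda,\zeta\rangle\ge\kappa\tau_p+\langle\mu,z_p\rangle+c|\zeta|^2-M\big(\tau_p^2+|z_p|^2\big).\tag{4.5}$$

Define
$$u:=-\langle\lambda,z\rangle-(\tau-\ell)\langle\mu,z\rangle+\frac\kappa\ell\,\tau(\tau-\ell)^2+2M\tau|z|^2.$$
Since $\tau=t-t_a$ and $z=\xi-\xi_a-\tau\theta$, we have $u\in\mathcal V$. The points $a$ and $b$ have coordinates $(0,0)$ and $(0,\ell)$, so $u(a)=u(b)=0$.

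Put $\sigma:=\tau_q-\ell$, and write $[f]:=(f(q)-f(p))/h$. Direct computation gives
$$\begin{aligned}
[\langle\lambda,z\rangle]&=\langle\lambda,\zeta\rangle,\\
[(\tau-\ell)\langle\mu,z\rangle]&=\langle\mu,z_p\rangle+\sigma\langle\mu,\zeta\rangle,\\
[\tau(\tau-\ell)^2]&=\tau_p^2+\tau_p\sigma+\sigma^2-\ell\tau_p,\\
[\tau|z|^2]&=|z_p|^2+2\tau_q\langle z_p,\zeta\rangle+\tau_qh|\zeta|^2.
\end{aligned}$$
When these identities are combined with (4.5), the terms $\kappa\tau_p$ and $\langle\mu,z_p\rangle$ cancel. We obtain
$$\begin{aligned}
[u]\ge{}&c|\zeta|^2-M\tau_p^2+M|z_p|^2+\frac\kappa\ell\big(\tau_p^2+\tau_p\sigma+\sigma^2\big)\\
&-\sigma\langle\mu,\zeta\rangle+4M\tau_q\langle z_p,\zeta\rangle+2M\tau_qh|\zeta|^2.
\end{aligned}$$
The numbers $\ell$, $h$ and $|\tau_q|$ are at most $\varepsilon$. Therefore
$$\frac\kappa\ell\big(\tau_p^2+\tau_p\sigma+\sigma^2\big)\ge\frac\gamma{2\varepsilon}\big(\tau_p^2+\sigma^2\big),\qquad|\sigma\langle\mu,\zeta\rangle|\le\frac c4|\zeta|^2+\frac{L^2}c\sigma^2,$$
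$$|4M\tau_q\langle z_p,\zeta\rangle|\le M|z_p|^2+4M\varepsilon^2|\zeta|^2,\qquad|2M\tau_qh|\le2M\varepsilon^2.$$
It follows that
$$[u]\ge\Big(\frac{3c}4-6M\varepsilon^2\Big)|\zeta|^2+\Big(\frac\gamma{2\varepsilon}-M\Big)\tau_p^2+\Big(\frac\gamma{2\varepsilon}-\frac{L^2}c\Big)\sigma^2.$$
This proves (4.4) as soon as $24M\varepsilon^2\le c$ and $\gamma/(2\varepsilon)\ge\max\{M,L^2/c\}$. These conditions do not involve $a$, $b$, $p$ or $q$. □

**Theorem 4.2** *Assume (H).*

*(i) If the shrinking condition (4.2) holds, then there are a neighborhood $U$ of $\bar y$ and a pointed cone $C\subseteq\mathbb R^{3m+2}$ such that $(\Phi,C)$, with $\Phi$ given by (4.3), is a Pareto model of $Q$ on $U$.*

*(ii) If (4.2) holds, then no Pareto model on a neighborhood of $\bar y$, in any dimension, is given by a polynomial map of degree at most two.*

*(iii) If $\kappa(\bar y,\theta)<0$ for some $\theta$ with $g(\bar y,\theta)=0$, then $Q$ has no Pareto model on any neighborhood of $\bar y$.*

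*Proof* (i) Put $e:=(\theta_0,1)$. Take $W$ as in Lemma 4.1, so small that $g(y,\theta)<0$ for all $y\in W$ and all $\theta$ in a fixed neighborhood of $\theta_0$. Then one ball around $e$ lies in all the cones $Q(y)$, $y\in W$. Hence there is $\beta>0$ such that $v+\beta|v|e\in Q(y)$ for all $y\in W$ and $v\in Y$. Choose a ball $U\subseteq W$ centered at $\bar y$ such that $U+[0,\beta\operatorname{diam}U]\,e\subseteq W$.

We apply Lemma 3.4. The map $\Phi$ is injective and Lipschitz on $U$. The bases of the cones are uniformly bounded, so $|q-p|$ is at most a constant multiple of $t_q-t_p$ whenever $p\preceq q$ in $U$. Thus assumption (i) of that lemma holds for the component $t$.

To check assumption (ii), take $a,b_0\in U$ with $a\not\preceq b_0$. Let $s$ be the least positive number such that $b:=b_0+se\in a+Q(a)$. Then $s\le\beta|b_0-a|$, so $b\in W$.

If $b=a$, the nondecreasing function $t$ is smaller at $b_0$ than at $a$. Otherwise, $b-a$ is a nonzero boundary point of $Q(a)$, so $b-a=\ell(\theta,1)$ with $\ell>0$ and $g(a,\theta)=0$. The function $u$ from Lemma 4.1 is nondecreasing on $W$. Applying (4.4) with $p=b_0$, $q=b$ and $\zeta=\theta_0-\theta\ne0$, we get $u(b_0)<u(b)=u(a)$. Since additive constants play no role, Lemma 3.4 applies.

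(ii) Suppose that $(\Gamma,C)$ is such a model. Then
$$\Gamma(y+sd)-\Gamma(y-sd)=2s\,\Gamma'(y)d.$$
So the validity of $y-sd\prec y+sd$ does not depend on $s>0$, as long as both points lie in the neighborhood. Take $d=(\theta,1)$ with $g(\bar y,\theta)=0$, and $y=\bar y+2rd$ with $r>0$ small. The relation holds for $s=2r$. It fails for $s=r$, because $g(\bar y+rd,\theta)>0$ by (4.2). This is a contradiction.

(iii) Put $d=(\theta,1)$ and $q=\bar y+rd$, with $r>0$ small. Then $\bar y\prec q$ and $g(q,\theta)<0$. The point $q+rd$ is therefore interior to $q+Q(q)$, while it lies on the boundary of $\bar y+Q(\bar y)$. Arbitrarily close to it there are points $q'$ with $q\prec q'$ and $\bar y\not\prec q'$. Thus $\prec$ is not transitive on any neighborhood of $\bar y$. □

Transitivity was not assumed in part (i). Its validity on $U$ is a consequence of the theorem. The map $\Phi$ is the same for all structures, and only $U$ and $C$ depend on $Q$. Relation (3.1) immediately gives the following statement about solutions.

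**Corollary 4.3** *Assume (H) and (4.2), and take $U$ and $C$ from Theorem 4.2. Let $(\bar x,\bar y)\in\operatorname{Gr}F\cap(\Omega\times Y)$, and suppose that $F(x)\subseteq U$ for all $x\in\Omega$ near $\bar x$, as happens when $F$ is single-valued and continuous at $\bar x$. Then $(\bar x,\bar y)$ is a local nondominated point of type II for $F$ if and only if $(\bar x,\Phi(\bar y))$ is a local Pareto minimum for $\Phi\circ F$ with respect to $C$.*

**Example 4.4** Consider the Euclidean Bishop–Phelps cones
$$Q(y)=\{d\in Y\mid|d|\le\langle w(y),d\rangle\},$$
where $w$ is of class $C^2$ and $|w|>1$. Choose the last coordinate axis along $w(\bar y)$. Then (H) holds with $g(y,\theta)=|\theta|^2+1-\langle w(y),(\theta,1)\rangle^2$. For a boundary direction $d=(\theta,1)$, we have $\kappa(\bar y,\theta)=-2|d|\langle w'(\bar y)d,d\rangle$. So a local Pareto model exists if $\langle w'(\bar y)d,d\rangle<0$ on $\operatorname{bd}Q(\bar y)\setminus\{0\}$, and none exists if this quadratic form takes a positive value there.

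## 5 Global Obstructions

In this section $m\ge3$. For a function $\pi:Y\times\mathbb R^{m-1}\to[0,1/2]$, let $Q_\pi$ be given by (4.1) with
$$g_\pi(y,\theta):=|\theta|^2-1+\pi(y,\theta),$$
and denote the corresponding relation by $\preceq_\pi$. We call $\pi$ *admissible* if:

(a) $\pi$ is continuous, and it is of class $C^2$ in $\theta$ with $\|\nabla^2_{\theta\theta}\pi\|\le1$;

(b) each function $\pi(\cdot,\theta)$ is nondecreasing with respect to $\preceq_\pi$.

By (a), $Q_\pi$ is a domination structure with closed graph, and $e:=(0,1)$ is interior to all its cones. By (b) and Lemma 2.2, it is transitive.

Increasing $\pi$ shrinks the cones, so a nondecreasing function remains nondecreasing. In particular, a finite or countable sum of admissible functions is admissible, provided that it is at most $1/2$ and satisfies (a).

### 5.1 Prescribing a Finite Order

We begin with a smooth separation lemma.

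**Lemma 5.1** *Let $\pi$ be admissible. Let $S,T\subseteq Y$ be finite sets such that $p\not\preceq_\pi q$ for all $p\in S$ and $q\in T$. Then there is a nondecreasing $C^\infty$ function $\varphi:Y\to[0,1]$, with bounded derivatives of every order, such that $\varphi=1$ on $S$ and $\varphi=0$ on $T$.*

*Proof* Fix $a\in S$. Since $\preceq_\pi$ is closed, there is $\delta>0$ such that $a'+D$ misses $T$, where $a':=a-\delta e$ and $D:=Q_\pi(a')$. The set $a'+D$ contains a ball $B(a,r)$. Choose a smooth function $\omega\ge0$ with integral one and compact support in $D\cap B(0,r)$. Let $f_a$ be the convolution of $\omega$ with the characteristic function of $a'+D$.

The function $f_a$ takes values in $[0,1]$ and has bounded derivatives of every order. Moreover, $f_a(a)=1$, $f_a$ vanishes outside $a'+D$, and $f_a(y+d)\ge f_a(y)$ for all $d\in D$. If $p\preceq_\pi q$ and $f_a(p)>0$, then $a'\preceq_\pi p$, so $q-p\in Q_\pi(p)\subseteq D$. Hence $f_a$ is nondecreasing. The function $\varphi:=1-\prod_{a\in S}(1-f_a)$ has the required properties. □

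Let $\|\pi\|_k$ denote the largest of the uniform norms of the derivatives of $\pi$ of orders $0,\dots,k$.

**Lemma 5.2** *Let $<_P$ be a strict partial order on $\{1,\dots,n\}$ such that $i<_Pj$ implies $i<j$. Let $O\subseteq\mathbb R^{m-1}$ be an open set meeting the unit sphere, let $k\ge2$, and let $0<\varepsilon\le1/2$. Then there are an admissible $C^\infty$ function $\pi$ and points $p_1,\dots,p_n\in Y$ such that:*

*(i) $\|\pi\|_k\le\varepsilon$, and $\pi(y,\theta)=0$ for $\theta\notin O$;*

*(ii) for $i<j$, one has $p_j-p_i=h_{ij}(\theta_{ij},1)$ with $h_{ij}>0$ and $\theta_{ij}\in O$;*

*(iii) for $i<j$, the number $g_\pi(p_i,\theta_{ij})$ is negative if $i<_Pj$, and positive otherwise.*

*In particular, $p_i\prec_\pi p_j$ if and only if $i<_Pj$.*

*Proof* Since $m\ge3$, the set $O$ contains pairwise disjoint open balls $O_2,\dots,O_n$ centered at unit vectors $\omega_2,\dots,\omega_n$. Choose smooth functions $\psi_j$ with values in $[0,1]$, compactly supported in $O_j$ and equal to $1$ near $\omega_j$.

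Start with $\pi_1:=0$ and $p_1:=0$. Suppose that we have an admissible smooth function $\pi_{j-1}$, vanishing for $\theta\notin O_2\cup\dots\cup O_{j-1}$, with $\|\pi_{j-1}\|_k\le(j-1)\varepsilon/n$. Suppose also that $p_1,\dots,p_{j-1}$ satisfy (ii) and (iii), with $\theta_{il}\in O_l$ for $i<l<j$. Put
$$T:=\{p_i\mid i<_Pj\},\qquad S:=\{p_1,\dots,p_{j-1}\}\setminus T.$$
By the transitivity of $<_P$, no point of $S$ precedes a point of $T$. Take $\varphi$ from Lemma 5.1 and define
$$\pi_j(y,\theta):=\pi_{j-1}(y,\theta)+\delta\,\varphi(y)\psi_j(\theta),\qquad\theta^*:=\sqrt{1-\delta/2}\;\omega_j.$$
Here $\delta>0$ is so small that $\|\delta\varphi\psi_j\|_k\le\varepsilon/n$ and $\psi_j(\theta^*)=1$.

The function $\pi_j$ is admissible, because both summands are nondecreasing for $\preceq_{\pi_{j-1}}$, and hence for $\preceq_{\pi_j}$. The signs already prescribed do not change, because the earlier vectors $\theta_{il}$ lie outside $O_j$. For $i<j$,
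$$g_{\pi_j}(p_i,\theta^*)=-\frac\delta2+\delta\varphi(p_i),$$
which is negative for $p_i\in T$ and positive for $p_i\in S$.

Put $p_j:=R(\theta^*,1)$. As $R\to\infty$, we have $h_{ij}\to\infty$ and $\theta_{ij}\to\theta^*\in O_j$. So a sufficiently large $R$ completes the induction step. Finally, take $\pi:=\pi_n$. □

### 5.2 Universal Structures

**Theorem 5.3** *Let $m\ge3$.*

*(i) There is a transitive structure $Q$ on $\mathbb R^m$, given by (4.1) with $g$ of class $C^\infty$, such that (H) and (4.2) hold at every point and $\mathbb R^m$ contains every finite partially ordered set. Every point has a neighborhood $U$ with $\operatorname{pdim}(Q,U)\le3m+2$, but $\operatorname{pdim}(Q,\mathbb R^m)=\infty$.*

*(ii) There is a transitive structure $Q$ on $\mathbb R^m$, given by (4.1) with $g$ continuous and with $g(y,\cdot)$ smooth and strongly convex, such that every nonempty open set $U$ contains every finite partially ordered set. For all such $U$, one has $\operatorname{pdim}(Q,U)=\infty$.*

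*In both cases, for every sufficiently large $n$ there is a set $A$ of $3n$ outcomes with $\operatorname{pdim}(Q,A)\ge n/32$.*

*Proof* Choose pairwise disjoint open sets $O^k\subseteq\mathbb R^{m-1}$, $k\ge2$, each meeting the unit sphere.

(i) List the finite partially ordered sets with at least two elements, up to isomorphism, as $P^k$, $k\ge2$. Number the elements of each along a linear extension. Apply Lemma 5.2 to $P^k$ and $O^k$ to obtain $\pi^k$ with $\|\pi^k\|_k\le2^{-k-1}$. After translating $\pi^k$ in the variable $y$, together with its points, we may assume that these points lie in $\{t\le-k\}$. Let $\delta_k>0$ be the least absolute value of the numbers in Lemma 5.2(iii).

Choose a smooth function $\eta:\mathbb R\to(0,1/4)$ with $\eta'>0$ and $\eta(-k)<\delta_k$ for all $k$. It is obtained by integrating a positive smooth function that is sufficiently small on each interval $[j,j+1]$, $j\in\mathbb Z$. Put
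$$\pi(y,\theta):=\eta(t)+\sum_{k\ge2}\pi^k(y,\theta),\qquad Q:=Q_\pi.$$
The series converges locally uniformly with all its derivatives. The last coordinate $t$ is nondecreasing for every structure of the form (4.1). Hence $\pi$ is admissible and of class $C^\infty$, and (H) holds everywhere.

At the points and directions used for $P^k$, all the terms $\pi^l$ with $l\ne k$ vanish, and $\eta<\delta_k$. The signs in Lemma 5.2(iii) are therefore preserved, and $\mathbb R^m$ contains $P^k$.

If $g_\pi(y,\theta)=0$, then $y\preceq_\pi y+s(\theta,1)$ for all $s>0$. Each $\pi^k(\cdot,\theta)$ is nondecreasing, so its derivative at $y$ in the direction $(\theta,1)$ is nonnegative. Thus $\kappa(y,\theta)\ge\eta'(t)>0$, and Theorem 4.2 gives the local bound.

(ii) List the pairs $(P^k,B^k)$, $k\ge2$, consisting of a finite partially ordered set and an open ball with rational center and radius. Obtain $\pi^k$ from Lemma 5.2 as before. Choose a map $y\mapsto y_k+r_ky$, with $r_k>0$, that sends the corresponding points into $B^k$. Put
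$$\pi(y,\theta):=\sum_{k\ge2}\pi^k\big((y-y_k)/r_k,\theta\big).$$
These changes of variable preserve directions, admissibility and the bounds on the derivatives in $\theta$. The series and its derivatives in $\theta$ converge locally uniformly, so $\pi$ is admissible and smooth in $\theta$. Since the sets $O^k$ are disjoint, $B^k$ contains $P^k$ for the structure $Q_\pi$.

In both cases, the lower bounds follow from Lemma 3.5. □

**Remark 5.4** By (3.2), the linear growth in Theorem 5.3 is optimal up to the constant. A related use of sign patterns, to bound the dimension of revealed preference representations, appears in Boodaghians [2].

**Remark 5.5** The cones in Theorem 5.3(i) are pointed, share an interior direction, and have bases that depend on $y$ in a locally Lipschitz way. They thus meet the requirements placed on $Q$ in [5, Theorem 4.6]. By Proposition 3.3, these requirements do not guarantee a finite-dimensional outcome reduction, even together with transitivity.

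## 6 Finite Sets of Outcomes in the Plane

The construction in Lemma 5.2 uses a new boundary direction for each new point. A planar cone has at most two boundary rays, and we now show that the conclusion fails in the plane.

Let $Q$ be transitive and let $A$ be finite. A set $E\subseteq A$ is a *down-set* if $p\in A$, $q\in E$ and $p\preceq q$ imply $p\in E$. By Lemma 2.2, the sets
$$D_\lambda:=\{p\in A\mid\lambda\notin Q(p)^+\}$$
are down-sets. The next lemma holds in every dimension.

**Lemma 6.1** *Let $Q$ be transitive and let $A\subseteq\mathbb R^m$ be finite. Let $\mathcal E_1,\dots,\mathcal E_k$, with $k\ge1$, be families of down-sets, each totally ordered by inclusion. Suppose that, for every unit vector $\lambda\in\bigcup_{a\in A}Q(a)^+$, one can write $D_\lambda=E_1\cup\dots\cup E_k$ with $E_i\in\mathcal E_i\cup\{\emptyset\}$. Then $\operatorname{pdim}(Q,A)\le m+k$.*

*Proof* If $A$ has no pair $p\prec q$, a constant map gives a model in $\mathbb R$. Otherwise, for each $i$ choose a bijection $r_i:A\to\{1,\dots,\operatorname{card}A\}$ that increases strictly along $\prec$ and makes every member of $\mathcal E_i$ an initial segment. To obtain it, list the smallest member, the successive differences, and the rest of $A$, each along a linear extension. For a large $R>1$, put
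$$\Gamma(y):=\big(y,-R^{-r_1(y)},\dots,-R^{-r_k(y)}\big).$$
This map is injective. It satisfies assumption (i) of Lemma 3.4, because $A$ is finite and the last component increases strictly along $\prec$.

For each pair $a\not\preceq b$ in $A$, fix a unit vector $\lambda\in Q(a)^+$ with $\langle\lambda,b-a\rangle<0$. Write $D_\lambda=\bigcup_iE_i$, put $n_i:=\operatorname{card}E_i$, and define
$$u(y):=\langle\lambda,y\rangle-\sum_{i=1}^kR^{\,n_i+1/2-r_i(y)}.$$
This is a linear combination of the components of $\Gamma$. Since $a\notin D_\lambda$, we have $r_i(a)\ge n_i+1$ for all $i$. Hence, for large $R$,
$$u(b)-u(a)\le\langle\lambda,b-a\rangle+kR^{-1/2}<0.$$

Now let $p\prec q$ in $A$. Each of the last $k$ terms of $u$ increases from $p$ to $q$. If $p\notin D_\lambda$, then also $\langle\lambda,q-p\rangle\ge0$. If $p\in E_i$, then $r_i(p)\le n_i$, and for large $R$ we get
$$u(q)-u(p)\ge R^{1/2}(1-R^{-1})-\operatorname{diam}A\ge0.$$
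So $u$ is nondecreasing on $A$. There are finitely many pairs $(a,b)$, so one value of $R$ serves for all of them, and Lemma 3.4 applies. □

**Theorem 6.2** *Let $Q$ be a transitive domination structure on $\mathbb R^2$, and let $A\subseteq\mathbb R^2$ be finite. Then $\operatorname{pdim}(Q,A)\le6$. If the cones $Q(a)$, $a\in A$, have a common nonzero vector, then $\operatorname{pdim}(Q,A)\le4$.*

*Proof* Let $e\ne0$ be such that no cone $Q(p)$, $p\in A$, equals the ray $-\mathbb R_+e$. Order the half-circle
$$H:=\{\lambda\mid|\lambda|=1,\ \langle\lambda,e\rangle\ge0\}$$
by angle. The convex cone $Q(p)^+\cap(\mathbb R_+e)^+$ is not a line, so $I_p:=Q(p)^+\cap H$ is an interval of $H$, possibly empty. Consequently, for $\lambda\in H$,
$$D_\lambda=\{p\in A\mid I_p\text{ has no element}\le\lambda\}\ \cup\ \{p\in A\mid I_p\text{ has no element}\ge\lambda\}.$$
Both sets on the right are down-sets, because $p\preceq q$ implies $I_p\subseteq I_q$. As $\lambda$ runs through $H$, each of them runs through a family that is totally ordered by inclusion.

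If the cones have a common nonzero vector, take it as $e$. Then all the unit vectors in Lemma 6.1 lie in $H$, and the lemma applies with $k=2$. In general, choose $e$ parallel to none of the finitely many cones $Q(p)$ that are rays. Using both $H$ and $-H$, we can apply the lemma with $k=4$. □

**Remark 6.3** For a transitive structure, $p\preceq q$ is equivalent to $q+Q(q)\subseteq p+Q(p)$. In the plane, these are containment orders of angular regions, of the kind studied by Fishburn and Trotter [10]. Theorems 5.3 and 6.2 show that three is the least number of objectives for which $\operatorname{pdim}$ can be unbounded on the finite subsets of a transitive structure.

## 7 Conclusions

Passing from type II to type I by a change of outcomes that does not depend on the objective map is the same as passing to a fixed cone. Under (H) and the shrinking condition, this can be done locally with $3m+2$ polynomial objectives, and degree three is the least possible. For $m\ge3$, even smoothness, transitivity and the shrinking condition together do not give a global finite-dimensional model. Thus the enlargement of the decision space in [5] cannot, in general, be replaced by a finite enlargement of the outcome space.

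Three questions remain open. Theorem 4.2 does not decide the case where $\kappa(\bar y,\cdot)$ is nonnegative on the boundary directions and vanishes at some of them. Theorem 6.2 concerns finite sets only, and we do not know whether every continuous transitive structure in the plane has a finite-dimensional Pareto model on each compact set. Finally, we do not know the optimal values of the dimensions bounded here by $3m+2$, $6$ and $4$.
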